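# Sharp Thresholds for Noisy Compressive Phase Retrieval of Quantized Signals with Sparse Rows

Claude

*Autonomous unpublished manuscript*

## Abstract

Yin, Lee, Pedarsani and Ramchandran recover most of a quantized $K$-sparse signal in $\mathbb C^n$ from $\Theta(K\log n)$ noisy intensities, each involving $O(n/K)$ coordinates. We determine the cost of making such measurements sparser. We assume $K=\beta n^\delta$ with $\delta\in(0,1)$, a fixed alphabet with at least two phases, and Gaussian noise. We optimize over all non-adaptive matrices with entries of modulus at most one and at most $r\ge2$ non-zeros per row.

For $r=O(n/K)$, recovering a fixed fraction $1-p\in(1/2,1)$ of the non-zero components takes $\Theta\big(\frac nr\log n+\frac{n^2}{r^2K}\big)$ measurements. For $r=o(n/K)$, exact recovery with vanishing failure probability takes $(1+o(1))\,n^2\ln K/(K\Gamma_r)$ measurements, where $\Gamma_r=\Theta(r^2)$ is given by an optimization over the distribution of a single row. The threshold is attained by an efficient decoder. Its constant shows that left-regular sparse graphs are suboptimal at high signal-to-noise ratio, where it is better to reserve part of each row for a few heavily reused reference columns. For real signals we locate this transition exactly.

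## 1 Introduction

### 1.1 Problem Formulation

We use the signal model of Yin et al. [1]. Fix $\varepsilon>0$ and integers $L_m\ge1$ and $L\ge2$, and put $\zeta=e^{2\pi\mathbf i/L}$. The signal $s\in\mathbb C^n$ has exactly $K=\lfloor\beta n^\delta\rfloor$ non-zero components, where $\beta>0$ and $\delta\in(0,1)$ are constants. These components lie in $\{k\varepsilon\zeta^j:k\in[L_m],\,j\in[L]\}$. We write $S$ for the support and call its elements *active*. The measurements are

$$y_i=\Big|\sum_j a_{ij}s_j\Big|^2+w_i,\qquad i\in[m],$$

where the $w_i$ are independent $N(0,\sigma^2)$ variables and $\sigma>0$ is fixed.

A *scheme* consists of a possibly random matrix $A=(a_{ij})$, independent of the signal and the noise, and a decoder that knows $A$. We require that $|a_{ij}|\le1$ and that **each row has at most $r$ non-zero entries**. A scheme is *balanced* if every column has at most $(mr/n)\ln^2n$ non-zero entries. In particular, left-regular schemes are balanced.

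The decoder outputs a vector $\hat s$ with at most $K$ non-zero components. It *recovers a fraction $1-p$* if, for some $\phi$, we have $\hat s_j=e^{\mathbf i\phi}s_j$ at $(1-p)K$ or more active indices. *Exact recovery* is the case $p=0$. The failure probability is taken over the matrix and the noise, for the worst fixed signal. Throughout,

$$q=K/n,\qquad \lambda=rq,\qquad m_0=\frac{n^2}{r^2K}=\frac K{\lambda^2}.$$

### 1.2 Main Contributions

The schemes of [1] operate at $\lambda=\Theta(1)$. We ask whether another design with rows this sparse can use fewer measurements, and what sparser rows would cost. Table 1 gives the answers. Each entry is both a lower and an upper bound. The quantities $\Gamma_r^0\le\Gamma_r$ are of order $r^2$ and are defined in Section 3.

*Table 1: Optimal sample complexity with $r\ge2$ non-zeros per row.*

| Guarantee | Range of $r$ | Measurements |
|---|---|---|
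| Fraction $1-p$, fixed $p\in(0,1/2)$ | $O(n/K)$ | $\Theta\big(\frac nr\ln n+\frac{n^2}{r^2K}\big)$ |
| Fraction $1-p$, as $n\to\infty$ and then $p\to0$ | $o\big(n/(K\ln n)\big)$ | $\sim n^2\ln(1/p)/(K\Gamma_r^0)$ |
| Exact, balanced schemes | $o(n/K)$ | $\sim n^2\ln K/(K\Gamma_r^0)$ |
| Exact, all schemes | $o(n/K)$ | $\sim n^2\ln K/(K\Gamma_r)$ |

By the first line, neither the sample complexity nor the row weight of the almost-linear scheme of [1] can be lowered in order without raising the other. Once $r=O(\sqrt{n/K})$, one needs $\Omega(n)$ measurements. The term quadratic in $1/r$ is due to the phases alone, because $O((n/r)\ln n)$ measurements give the support and the magnitudes.

The orders of the lower bounds follow from standard counting arguments. Our main contribution is the last line, a sharp constant over all matrices. It shows that balanced graphs are not always the best design: the ratio $\Gamma_r/\Gamma_r^0$ is unbounded as $\sigma\to0$. We do not determine the leading constant when $\lambda=\Theta(1)$.

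## 2 Related Work

### 2.1 Previous Works on Sparse and Pairwise Measurements

After [1], Nakos [3] and Li and Nakos [4] gave sublinear-time phase retrieval algorithms for approximately sparse signals. Truong and Scarlett [5] obtained nearly matching constants for approximate support recovery with dense Gaussian matrices. These works do not study a constraint on the row weight.

For linear measurements, Wang, Wainwright and Ramchandran [6] proved lower bounds for sparsified Gaussian ensembles. Our $(n/r)\ln n$ term comes from the same type of Fano argument. For noiseless group testing with tests of size $r$, polynomially smaller than $n/K$, Gandikota et al. [7] showed that the number of tests is $\Theta(n/r)$. Neither problem involves relative phases.

The closest work concerns noisy pairwise measurements on a *known* set of $K$ vertices. Chen, Kamath, Suh and Tse [8] found the threshold $K\ln K/(2(1-e^{-D}))$ for binary labels and randomly sampled edges of a ring or complete graph. Here $D$ is a Chernoff information. We borrow their plan of solving a core, expanding it, and refining locally. When $L=r=2$, our balanced threshold multiplied by $q^2$ has exactly their form. Larsen, Mitzenmacher and Tsourakakis [9] use a seed set, and prove a lower bound for arbitrary non-adaptive pair queries that is tight up to constants.

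In our problem the vertex set is unknown when the measurements are designed. This causes both the quadratic cost and the advantage of irregular designs. Interference with a common reference is the classical idea of holography, and it is also used in [4]. We know of no earlier result that determines how much of a sparse row should be spent on it.

### 2.2 The Robust PhaseCode Schemes

PhaseCode [2] sends each coordinate to a constant number of $\Theta(K)$ random bins. Yin et al. [1] attach to each bin a group of rows whose non-zero entries have modulus one. Their almost-linear scheme uses $\Theta(K\log n)$ measurements and $\Theta(n\log n)$ time. Their sublinear scheme uses $\Theta(K\log^3n)$ of each. Both recover a fraction $1-p$ with failure probability $O(1/K)$.

Except with probability $e^{-\Omega(n/K)}$, their matrices are balanced with $r=O(n/K)$. Their noise model includes Gaussian noise. Hence Theorem 1(a) below applies to them.

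## 3 Main Results

For $1\le\ell<L$ and $|z|\le1$, define

$$W_\ell(z)=\frac{\varepsilon^4}{2\sigma^2}\big(\operatorname{Re}[(1-\zeta^\ell)z]\big)^2,$$

$$\kappa_\ell(z)=\frac1L\sum_{j=1}^L\big(1-e^{-W_\ell(\zeta^jz)}\big),\qquad \omega_\ell=\max_{|z|\le1}\frac1L\sum_{j=1}^LW_\ell(\zeta^jz).$$

For a row with two active components of magnitude $\varepsilon$, the function $W_\ell$ gives the Chernoff information for detecting that one of them has been multiplied by $\zeta^\ell$. We have $W_\ell\le W_*:=2\varepsilon^4/\sigma^2$. Also, $\omega_1=W_*$ if $L=2$, and $\omega_\ell=\varepsilon^4\sin^2(\pi\ell/L)/\sigma^2$ if $L\ge3$.

A *pattern* is a vector $b=(b_1,\dots,b_t)$ with $1\le t\le r$ and $|b_j|=1$. It describes a row with $t$ ordinary entries and $r-t$ reference entries. Put

$$G_\ell(b)=t(r-t)\,\omega_\ell+\sum_{j\ne k}\kappa_\ell(b_j\bar b_k),\qquad \Gamma_r=\max_\pi\ \min_{1\le\ell<L}\ \mathbb E_{b\sim\pi}G_\ell(b),$$

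where $\pi$ ranges over distributions on patterns. Define $\Gamma_r^0$ in the same way, allowing only $t=r$. By compactness and Carathéodory's theorem, both maxima are attained with at most $L$ atoms. Taking independent uniform phases gives the first inequality in

$$cr^2\le\Gamma_r^0\le\Gamma_r\le W_*r^2. \tag{1}$$

**Theorem 1.** *Fix $p\in(0,1/2)$.*

*(a) Let $2\le r=O(n/K)$. Every scheme that recovers a fraction $1-p$ with failure probability $o(1)$ has $m=\Omega\big(\frac nr\ln n+m_0\big)$. A scheme with $m$ of this order has failure probability $O(1/K)$.*

*(b) Let $2\le r=o(n/(K\ln n))$. For each $\eta\in(0,1)$ there is $p_0>0$ such that, for $p<p_0$ and large $n$, the lower and upper bounds in (a) can be taken to be*

$$(1-\eta)\frac{n^2\ln(1/p)}{K\Gamma_r^0}\qquad\text{and}\qquad(1+\eta)\frac{n^2\ln(1/p)}{K\Gamma_r^0}.$$

**Theorem 2.** *Let $2\le r=o(n/K)$, fix $\eta\in(0,1)$, and put*

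$$m^*=\frac{n^2\ln K}{K\Gamma_r}.$$

*(a) Every scheme with $m\le(1-\eta)m^*$ fails at exact recovery with probability at least $\eta/4-o(1)$.*

*(b) Some scheme with $m\le(1+\eta)m^*$ achieves exact recovery with failure probability $o(1)$.*

*(c) Within the class of balanced schemes, (a) and (b) hold with $\Gamma_r^0$ in place of $\Gamma_r$.*

**Corollary 1.** *Write $\omega=\omega_1$.*

*(a) Let $L=2$ and $\kappa=1-e^{-\omega}$. Then*

$$\Gamma_r^0=r(r-1)\kappa,\qquad \Gamma_r=\max_{t\in[r]}\ t\,[(r-t)\omega+(t-1)\kappa].$$

*Thus, in Theorem 2, balanced schemes are optimal if and only if $\omega\le2\kappa$, that is, $2\varepsilon^4/\sigma^2\le1.5936\ldots$*

*(b) Let $L$ be odd and $\kappa=1-e^{-\omega}I_0(\omega)$, where $I_0$ is the modified Bessel function. As $r\to\infty$,*

$$\frac{\Gamma_r^0}{r^2}\to\kappa,\qquad \frac{\Gamma_r}{r^2}\to\begin{cases}\kappa,&\omega\le2\kappa,\\[2pt] \omega^2/(4(\omega-\kappa)),&\omega>2\kappa.\end{cases}$$

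*(c) For all $L\ge2$ and $r\ge2$, we have $\Gamma_r/\Gamma_r^0\ge\omega/4$.*

For running times, arithmetic has unit cost and the matrix is stored in advance as row and column lists.

**Theorem 3.** *The upper bounds of Theorems 1 and 2 are attained with expected decoding time $O(n\ln n)$. If $r=o(n/(K\ln^3n))$, they are also attained with expected decoding time $O((n/r)\ln^3n)$. Conversely, a decoder that reads at most $n/(4r)$ measurements fails to recover a fraction $1/2$ with probability $1-o(1)$.*

Sections 4 and 5 describe the schemes, and Section 6 gives the main estimate for the lower bounds. The proofs are in the Appendix.

## 4 Coarse Scheme

This scheme finds the support, the magnitudes, and all but a fixed fraction $\tau\in(0,1/4]$ of the phases. Let $Q$ be the standard Gaussian tail function. We assume

$$\lambda\le\lambda_0:=\tfrac14\big(\tfrac12-Q(\varepsilon^2/(2\sigma))\big)<\tfrac18 .$$

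### 4.1 Design of Measurements

**Magnitude rows.** Take $T=C\ln n$ independent uniform partitions of $[n]$ into $\lceil n/r\rceil$ bins of size at most $r$. The indicator vector of each bin is a row.

**Index rows.** These are used only for the second running time in Theorem 3, and follow the binary indexing of [1]. Number the members of each bin in random order, starting from zero. For each of the $\lceil\log_2r\rceil$ bit positions, take $T$ copies of the indicator of the members whose bit is one.

**Linking rows.** For $U,U'\subseteq[n]$, the block $\mathcal B(U,U',N)$ has $N$ independent rows. Each row draws $\lfloor r/2\rfloor$ columns from $U$ and $\lfloor r/2\rfloor$ from $U'$, uniformly with replacement. The columns drawn receive independent uniform entries on the unit circle.

Order the columns at random. Let $R_k$ consist of the first $2^k\lceil Cq^{-1}\ln n\rceil$ of them. Let $R=R_{k^*}$ be the largest of these sets with size at most $n/\ln^2n$. We use:

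1. the block $\mathcal B(R_0,R_0,\ C|R_0|^2r^{-2}\ln n)$;
2. the blocks $\mathcal B(R_{k-1},R_k,\ C|R_k|q^{-1}r^{-2}\ln n)$ for $1\le k\le k^*$;
3. the block $\mathcal B(R,[n],\ Cm_0\ln(1/\tau))$.

Without index rows, the total number of rows is at most

$$C\Big(\frac nr\ln n+m_0\ln\frac1\tau\Big). \tag{2}$$

The index rows add $O((n/r)\ln^3n)$.

### 4.2 Decoding Algorithm

To find $|s_j|^2$, take the median of the $T$ magnitude measurements containing $j$. Round it to the nearest of $0,\varepsilon^2,\dots,L_m^2\varepsilon^2$.

If index rows are present, first read one candidate from each bin by comparing the average for each bit with $\varepsilon^2/2$. Then compute medians only for the candidates.

**Lemma 1.** *Either procedure finds $S$ and all magnitudes with probability $1-O(n^{-10})$.*

A row is a *doubleton* if it contains exactly two active columns. The decoder now knows which rows these are. Consider an active $v$ and a collection of doubletons containing $v$, where the decoder holds a value $\tilde s_{u(i)}$ for the other active column of row $i$. The *phase test* chooses, among the $L$ alphabet values $x$ of magnitude $|s_v|$, a minimizer of

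$$\sum_i\big(y_i-|a_{iv}x+a_{i,u(i)}\tilde s_{u(i)}|^2\big)^2. \tag{3}$$

Ties are broken by a fixed rule.

Fix the global phase by declaring the first active $u_0\in R_0$ to be positive. In the analysis we rotate $s$ accordingly. Process the linking blocks in order. In $\mathcal B(U,U',N)$, test each unresolved active $v\in U'$ using its doubletons with members of $U^*$. Here $U^*=\{u_0\}$ in the first block and $U^*=U\cap S$ afterwards. Call the result $\tilde s$.

**Lemma 2.** *With probability $1-O(1/K)$, the support and magnitudes are correct, $\tilde s=s$ on $R$, at most $\tau K$ phases are wrong, and $\big||R\cap S|-q|R|\big|\le q|R|/\ln n$.*

## 5 Refined Schemes

Now let $\lambda\to0$. We append at most $m_1$ rows to the coarse scheme, using fresh randomness, in one of two ways.

### 5.1 Design of Measurements

**Balanced design.** The $m_1$ rows are independent. Each draws a pattern from a distribution attaining $\Gamma_r^0$ and places it on a uniform ordered $r$-tuple of distinct columns. Each entry is then multiplied by an independent uniform $L$th root of unity.

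**Reference design.** Let $\pi$ attain $\Gamma_r$ with at most $L$ atoms. If $L=2$, take all pattern entries to be $1$, which maximizes every term of $G_1$.

For an atom $b$ of length $t$, pad $[n]\setminus R$ with fictitious inactive columns to a set $V_b$ of size $t\lfloor n/t\rfloor$. This is possible because $|R|\ge r$. Perform $\lfloor\pi(b)m_1t/(2n)\rfloor$ independent *rounds*, each as follows.

1. Draw $r-t$ columns from $R$, uniformly with replacement. They form the *reference set* $B$.
2. Split $V_b$ uniformly into $t$ labelled classes of equal size. A column $u$ in class $j$ receives the entry $b_j\chi_u$, where the $\chi_u$ are independent uniform $L$th roots of unity.
3. Twice, independently, group $V_b$ uniformly into $\lfloor n/t\rfloor$ tuples with one member from each class. Every tuple, together with $B$, forms a row.
4. Give $B$ the entries $1$ in the first grouping. In the second, give it the entries $\mathbf i$ if $L\ge3$, and $1$ if $L=2$.

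### 5.2 Decoding Algorithm

For each active $v$, run the phase test on all new doubletons containing $v$, using the coarse values $\tilde s$ for its partners. In the reference design, keep the coarse values on $R$, and discard any round in which two or more draws in step 1 are active.

In the next two lemmas we condition on any outcome of the coarse scheme that satisfies Lemma 2.

**Lemma 3.** *In the balanced design, each active component is decoded incorrectly with probability at most*

$$L\exp\{-(1-C\tau-o(1))\,qm_1\Gamma_r^0/n\}.$$

**Lemma 4.** *In the reference design, suppose that $qm_1\Gamma_r/n=\Theta(\ln K)$. With probability $1-o(1)$ over the reference sets, each active component is decoded incorrectly with conditional probability at most*

$$L\exp\{-(1-C\tau-o(1))\,qm_1\Gamma_r/n\}.$$

The two terms of $G_\ell$ reflect a trade-off. The number of times a component meets other ordinary active columns fluctuates, and exact recovery must handle the least fortunate component. Such a meeting is therefore worth only $1-e^{-W}$. An active reference serves all components at once, so a meeting with it is worth the full $W$. However, it helps only one of its two participants.

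## 6 Lower Bound

Fix an arbitrary admissible matrix. Let $S$ be a uniform $K$-subset, and put $s_j=\varepsilon\xi_j$ for $j\in S$. Here $\xi_1,\dots,\xi_n$ are independent uniform $L$th roots of unity. Our estimates are uniform in the matrix and the decoder, so they extend to randomized schemes by averaging.

We couple $S$ with a product measure. Let $S^+$ contain each index independently with probability $q_+=(K+K^{2/3})/n$. The event

$$\mathcal E=\{K\le|S^+|\le K+2K^{2/3}\}$$

has probability $1-e^{-\Omega(K^{1/3})}$. On $\mathcal E$, choose $S$ uniformly inside $S^+$. Otherwise choose it uniformly in $[n]$. By symmetry, $S$ is uniform.

Given $\ell$ and $v\in S$, let $s^{(v)}$ be $s$ with $s_v$ multiplied by $\zeta^\ell$, and put

$$X_v=\frac1{8\sigma^2}\big\||As|^2-|As^{(v)}|^2\big\|_2^2.$$

The best test between these two equally likely signals has error probability $Q(\sqrt{2X_v})$.

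Write $z_{iuv}=a_{iv}\xi_v\overline{a_{iu}\xi_u}$. The two intensities in row $i$ differ by $2\varepsilon^2\sum_{u\in S\setminus\{v\}}\operatorname{Re}[(1-\zeta^\ell)z_{iuv}]$. Expanding the square shows that, on $\mathcal E$,

$$X_v\le\bar X_v:=\sum_{u\in S^+\setminus\{v\}}\sum_iW_\ell(z_{iuv})+W_*T_v. \tag{4}$$

Here $T_v$ counts the triples $(i,u,u')$ such that $u,u'$ are distinct elements of $S^+\setminus\{v\}$ and row $i$ contains $u$, $u'$ and $v$. The variable $\bar X_v$ is defined for every $v$. It increases with $S^+$ and does not depend on whether $v\in S^+$.

The next lemma shows that any set of columns on which we condition is worth no more than a reference.

**Lemma 5.** *Let $\lambda\to0$, $H\subseteq[n]$ and $V=[n]\setminus H$. Let $\mathcal F$ be generated by $S^+\cap H$ and $(\xi_u)_{u\in H}$. There is an $\ell$, depending only on $A$ and $H$, such that the non-negative variables $Y_v=-\ln\mathbb E[e^{-\bar X_v}\mid\mathcal F]$ satisfy*

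$$\sum_{v\in V}\mathbb EY_v\le(1+o(1))\,qm\Gamma_r.$$

*If $H$ is empty, $\Gamma_r$ can be replaced by $\Gamma_r^0$.*

# Appendix

## A Notations and Tools

The letters $c$ and $C$ denote positive constants that depend only on $\beta,\delta,\varepsilon,\sigma,L_m,L$ and may change from line to line. In the designs, $C$ is sufficiently large and row counts are rounded up. Asymptotic notation may also depend on the fixed parameters $p,\eta,\tau$.

Besides the usual Chernoff bounds, we use two inequalities from [10].

- **Efron–Stein.** If $Z$ is a function of independent variables and $Z_k$ does not depend on the $k$th variable, then $\operatorname{Var}Z\le\sum_k\mathbb E(Z-Z_k)^2$.
- **Harris.** Two decreasing functions of independent real variables are non-negatively correlated. An increasing and a decreasing function are non-positively correlated.

The Gaussian tail asymptotics give, for each $\gamma>0$, a constant $c_\gamma>0$ such that

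$$Q(\sqrt{2x})\ge c_\gamma e^{-(1+\gamma)x}\qquad(x\ge0). \tag{5}$$

**Error of the phase test.** Fix $v$ and $\ell$. Let $\rho_i(x)$ be the $i$th summand of (3), and define

$$M_i=\mathbb E_{w_i}\exp\frac{\rho_i(s_v)-\rho_i(\zeta^\ell s_v)}{4\sigma^2}.$$

Put $M_i=1$ for rows that the test does not use. The noise in these rows is independent of the partner values. By Markov's inequality, $\zeta^\ell s_v$ scores at least as well as $s_v$ with probability at most $\mathbb E\prod_iM_i$.

The exponent is affine in $w_i$ with bounded coefficients, so $M_i\le C$ always. Suppose that the partner $u$ has the correct value, and let $\Delta$ be the difference of the two predicted intensities. The non-zero entries of our designs have modulus one, and $|s_u|,|s_v|\ge\varepsilon$. A Gaussian integral therefore gives

$$M_i=e^{-\Delta^2/(8\sigma^2)}\le e^{-W_\ell(z)},\qquad z=\frac{a_{iv}s_v\overline{a_{iu}s_u}}{|s_us_v|}. \tag{6}$$

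**Number of errors.** Suppose that the tests use $O(m_0)$ independent rows, each of which is a doubleton with probability $O(\lambda^2)$, and that the partner values are fixed. Deleting a row changes the number of errors by at most two, and only if that row is a doubleton. Efron–Stein gives

$$\operatorname{Var}(\text{number of errors})=O(m_0\lambda^2)=O(K). \tag{7}$$

## B Proof of Theorem 1

**Upper bounds.** For (a), replace $r$ by $\min\{r,\lfloor\lambda_0/q\rfloor\}$, which has the same order. Apply Lemma 2 and (2) with $\tau=p/2$.

For (b), use the balanced design with

$$m_1=(1+\eta/2)\frac{n\ln(1/p)}{q\Gamma_r^0}.$$

Choose $\tau$ small in terms of $\eta$, independently of $p$. By Lemma 3, each component is wrong with probability at most $Lp^{1+\eta/4}$, which is at most $p/2$ for small $p$. By (7) and Chebyshev's inequality, more than $pK$ errors occur with probability $O(1/K)$.

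Since $\lambda\ln n\to0$, we have $(n/r)\ln n=o(m_0)$. By (1) and (2), the coarse scheme then uses at most $(\eta/3)\,n\ln(1/p)/(q\Gamma_r^0)$ rows when $p$ is small.

**The cost of the support.** Use the prior of Section 6, and let $P_e$ be the average failure probability. If row $i$ contains $N_i$ active columns, its intensity is at most $\varepsilon^2N_i^2$. The $k$th factorial moment of $N_i$ is at most $\lambda^k$, so $\mathbb EN_i^4=O(\lambda)$ when $\lambda=O(1)$. Hence

$$I(s;y)\le\sum_i\tfrac12\ln\big(1+\varepsilon^4\,\mathbb EN_i^4/\sigma^2\big)=O(m\lambda).$$

A given output is successful for at most

$$2^K\sum_{k\le pK}\binom nk\le\exp\{pK\ln(n/K)+O(K)\}$$

supports. Fano's inequality gives $I(s;y)\ge(1-p-P_e)K\ln(n/K)-O(K)$. If $P_e=o(1)$, it follows that $m=\Omega((n/r)\ln n)$.

**The cost of the phases.** Fix any $\ell$. For $v\in S$, let $\mathcal C_v(s)$ be the set of observations for which $\hat s$ agrees with a rotation of $s$ on at least $(1-p)K$ active indices, including $v$.

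The sets $\mathcal C_v(s)$ and $\mathcal C_v(s^{(v)})$ are disjoint. Indeed, two agreement sets would share at least $(1-2p)K\ge2$ indices. A shared index other than $v$ forces the rotations to coincide, which is impossible at $v$. Therefore

$$\mathbb P_s\{y\notin\mathcal C_v(s)\}+\mathbb P_{s^{(v)}}\{y\notin\mathcal C_v(s^{(v)})\}\ge2Q(\sqrt{2X_v}).$$

The map $s\mapsto s^{(v)}$ preserves the prior on $\{v\in S\}$. On success, at most $pK$ active indices have $y\notin\mathcal C_v(s)$. Summing over $v$ gives

$$K(p+P_e)\ge\mathbb E\sum_{v\in S}Q(\sqrt{2X_v}).$$

On $\mathcal E$, each element of $S^+$ lies in $S$ with conditional probability $1-o(1)$. Thus (4) yields

$$p+P_e+o(1)\ge\frac1n\sum_{v=1}^n\mathbb E\,Q\big(\sqrt{2\bar X_v}\big). \tag{8}$$

We have $\bar X_v=0$ unless $v$ shares a row with another element of $S^+$. So the right side of (8) is at least $\frac12(1-q_+mr^2/n)$. This gives $m\ge(1-2p-o(1))m_0$ and completes (a).

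For (b), take $\ell$ from Lemma 5 with $H=\emptyset$. By (5) and Jensen's inequality, the right side of (8) is at least

$$c_\gamma\exp\{-(1+\gamma+o(1))\,qm\Gamma_r^0/n\}.$$

Hence $qm\Gamma_r^0/n\ge\ln(c_\gamma/p)/(1+\gamma)-o(1)$. Take $\gamma=\eta/2$ and then $p$ small. ∎

## C Proof of Theorem 2

**Upper bounds.** Use the reference design with $m_1=(1+\eta/2)m^*$ and a small fixed $\tau$. By Lemma 4, outside an event of probability $o(1)$, each active component is wrong with conditional probability at most $LK^{-1-\eta/4}$. A union bound gives exact recovery. The count (2) is $o(m^*)$, because $m^*=\Theta(m_0\ln K)$ and $\lambda\to0$. This proves (b).

For (c), use the balanced design and Lemma 3 in the same way. The permitted column weight is $\Theta(\lambda^{-1}\ln^3n)$. A column has weight $O(\ln^3n)$ in the magnitude and index rows. Its expected weight is $O(\lambda^{-1}\ln^2n)$ in all linking blocks together, and $O(\lambda^{-1}\ln n)$ in the last $m_1$ rows. By Chernoff and union bounds, the matrix is balanced with probability $1-o(1)$. Replace it by the zero matrix otherwise.

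**Lower bounds.** Let $H$ be the set of columns of weight greater than $(mr/n)\ln^2n$, so that $|H|\le n/\ln^2n$. Take $V,\mathcal F,\ell,Y_v$ from Lemma 5. For a balanced scheme $H$ is empty, and the argument below applies with $\Gamma_r^0$.

For distinct $u,v\in V$, write $u\sim v$ if they share a row. Every degree in this graph is at most $(mr^2/n)\ln^2n$. By (1) and the bound on $m$, the variable

$$D_u=|\{v\in V\cap S^+:v\sim u\}|$$

has mean at most $d:=C\ln^3n$ for every $u\in V$. Put

$$\gamma=\eta/2,\qquad f_v=e^{-(1+\gamma)\bar X_v},\qquad Z=\sum_{v\in V\cap S^+}f_v,\qquad \mu=\mathbb E[Z\mid\mathcal F].$$

*Step 1: the conditional mean is large with probability at least $\gamma$.* Let $\bar Y$ be the average of $Y_v$ over $V$. For large $n$, Lemma 5 gives

$$\mathbb E\bar Y\le(1-\eta+o(1))\ln K\le(1-\gamma)^2\ln K.$$

By Markov's inequality, $\bar Y\le(1-\gamma)\ln K$ with probability at least $\gamma$. On this event, two applications of Jensen's inequality give

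$$\mu\ge q_+\sum_{v\in V}e^{-(1+\gamma)Y_v}\ge q_+|V|e^{-(1+\gamma)\bar Y}\ge\tfrac12K^{\gamma^2}.$$

*Step 2: $Z$ concentrates.* In this step all expectations are conditional on $\mathcal F$. Let $\mathbf 1_u$ indicate that $u\in S^+$. The pairs $(\mathbf 1_u,\xi_u)$, $u\in V$, are independent.

Let $Z_u$ and $f_{v,u}$ be the values of $Z$ and $f_v$ after deleting $u$ from $S^+$. Then $Z_u$ does not depend on the $u$th pair. For $v\ne u$ we have $0\le f_v\le f_{v,u}\le1$, and $f_v=f_{v,u}$ unless $v\sim u$. Thus $|Z-Z_u|$ is at most $\mathbf 1_u(f_u+\sum_{v\sim u}\mathbf 1_vf_{v,u})$, which in turn is at most $1+D_u$. Consequently

$$(Z-Z_u)^2\le\mathbf 1_u(1+D_u)\Big(f_u+\sum_{v\sim u}\mathbf 1_vf_{v,u}\Big).$$

Given the phases, $D_u$ increases with $S^+$, while $f_u$ and $f_{v,u}$ decrease. Harris's inequality gives

$$\mathbb E[\mathbf 1_u(1+D_u)f_u]\le q_+(1+d)\,\mathbb Ef_u,$$

$$\mathbb E[\mathbf 1_u\mathbf 1_v(1+D_u)f_{v,u}]\le q_+^2(2+d)\,\mathbb Ef_{v,u}.$$

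Also $\mathbb Ef_v\ge(1-q_+)\mathbb Ef_{v,u}$, and every degree is at most $d/q_+$. By Efron–Stein,

$$\operatorname{Var}(Z\mid\mathcal F)\le\Big(1+d+\frac{d(2+d)}{1-q_+}\Big)\mu=O(\mu\ln^6n).$$

By Step 1 and Chebyshev's inequality, $Z\ge K^{\gamma^2}/4$ with unconditional probability at least $\gamma-o(1)$.

*Step 3: selecting columns with disjoint rows.* With probability $1-o(1)$, the event $\mathcal E$ holds and every $D_u$ is at most $\ln^4n$. The graph on $V\cap S^+$ can then be properly colored with at most $1+\ln^4n$ colors. Some color class $\mathcal I$ has total $f$-weight at least $Z/(1+\ln^4n)$.

Given $S^+$ and the phases, each element of $\mathcal I$ is missing from $S$ with probability at most $2K^{-1/3}$. By Markov's inequality, at least half of the weight survives with probability $1-o(1)$. Thus, with probability at least $\gamma-o(1)$, both $\mathcal E$ and the following bound hold:

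$$\sum_{v\in\mathcal I\cap S}f_v\ge\frac{K^{\gamma^2}}{8(1+\ln^4n)}\longrightarrow\infty. \tag{9}$$

*Step 4: the decoder fails.* Let $F_v$ be the event that $s^{(v)}$ has likelihood at least that of $s$. Condition on everything except the noise. The events $F_v$, $v\in\mathcal I\cap S$, involve disjoint rows and are therefore independent. By (4) and (5), their probabilities are at least $c_\gamma f_v$. By (9), the event $F=\bigcup_{v\in S}F_v$ has unconditional probability at least $\gamma-o(1)$.

Identify signals that differ by a global phase. On $F$, the class of the true signal has posterior probability at most $1/2$. Let $P^*$ be the posterior probability of the decoder's output class. Then

$$\mathbb P(F,\ \text{success})\le\mathbb E\big[P^*\mathbf 1\{P^*\le1/2\}\big]\le\mathbb E[1-P^*]=P_e.$$

Hence $\mathbb P(F)\le2P_e$, and $P_e\ge\eta/4-o(1)$. ∎

## D Proof of Lemma 5

To row $i$, associate the pattern $b^{(i)}$ obtained by normalizing its non-zero entries in $V$. Ignore rows with no such entry. If $H$ is empty, extend each pattern by ones to length $r$. Applying the definition of $\Gamma_r$ to the empirical distribution of these patterns gives an $\ell$ with

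$$\sum_iG_\ell(b^{(i)})\le m\Gamma_r. \tag{10}$$

If $H$ is empty, the same argument gives (10) with $\Gamma_r^0$.

For $v\in V$, write $\bar X_v=X_v^H+X_v^V+W_*T_v$ by splitting the sum over $u$ in (4). Condition on $\mathcal F$ and all phases. Then $X_v^H$ is fixed, while $e^{-X_v^V}$ and $e^{-W_*T_v}$ decrease with $S^+\cap V$. The inequalities of Harris and Jensen give

$$\mathbb E[e^{-\bar X_v}\mid\mathcal F,\xi]\ge e^{-X_v^H}\;\mathbb E[e^{-X_v^V}\mid\xi]\;e^{-W_*\mathbb E[T_v\mid\mathcal F]}.$$

Average over $\xi_u$ for $u\in V\setminus\{v\}$. Only the middle factor changes. It becomes $\prod_u(1-q_+k_{uv})$, where

$$k_{uv}=\mathbb E_{\xi_u}\Big[1-e^{-\sum_iW_\ell(z_{iuv})}\Big]\le\min\Big\{1,\ \sum_i\kappa_\ell(a_{iv}\bar a_{iu})\Big\}.$$

Here we used the subadditivity of $1-e^{-x}$ on $[0,\infty)$. Now use $-\ln(1-q_+k)\le q_+k/(1-q_+)$ for $k\in[0,1]$, and apply Jensen's inequality to the average over $\xi_v$. We obtain

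$$Y_v\le\mathbb E[X_v^H\mid\mathcal F]+\frac{q_+}{1-q_+}\sum_{u\in V\setminus\{v\}}\sum_i\kappa_\ell(a_{iv}\bar a_{iu})+W_*\mathbb E[T_v\mid\mathcal F].$$

Take expectations and sum over $v\in V$. A row with $t$ entries in $V$ has at most $r-t$ entries in $H$, so it contributes at most $q_+t(r-t)\omega_\ell$ to the first term. This term is absent if $H$ is empty. Normalizing or extending a pattern cannot decrease the second term. The row contributes at most $W_*q_+^2r^3$ to the third. Hence

$$\sum_{v\in V}\mathbb EY_v\le\frac{q_+}{1-q_+}\sum_iG_\ell(b^{(i)})+W_*mq_+^2r^3.$$

By (1), the last term is $O(\lambda)\,qm\Gamma_r^0$. Together with (10), this proves the lemma. ∎

## E Proofs of Lemmas 1 and 2

**Lemma 1.** The bin of $j$ contains an active column other than $j$ with probability at most $K(r-1)/(n-1)\le\lambda$. Otherwise its measurement is $|s_j|^2$ plus noise. Thus each of the $T$ independent measurements is at least $|s_j|^2+\varepsilon^2/2$ with probability at most

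$$Q(\varepsilon^2/(2\sigma))+\lambda\le\tfrac12-3\lambda_0.$$

The same bound holds for the lower deviation. Distinct squared magnitudes differ by at least $\varepsilon^2$. Chernoff and union bounds show that all $n$ medians round correctly with probability $1-O(n^{-10})$.

Except with probability $K\lambda^T$, every active column is the only active member of some bin. Each bit of such a bin is misread with probability at most $Q(\varepsilon^2\sqrt T/(2\sigma))$. So the candidates include $S$ with probability $1-O(n^{-10})$. ∎

**Lemma 2.** By the Chernoff bound for sampling without replacement, with probability $1-O(n^{-10})$ every $R_k$ has an active fraction between $q/2$ and $2q$. With the same probability, the stated estimate for $|R\cap S|$ holds. Condition on such an ordering of the columns and on the conclusion of Lemma 1.

Consider a block $\mathcal B(U,U',N)$ with correct values on $U^*$, and an active $v\in U'\setminus U^*$. A row is a usable doubleton if one draw from $U$ lies in $U^*$, one draw from $U'$ equals $v$, and all other draws are inactive. This has probability at least

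$$\lfloor r/2\rfloor^2\frac{|U^*|}{|U||U'|}(1-2q)^r\ge\frac{cr^2|U^*|}{|U||U'|}.$$

On this event, $z$ in (6) is uniform on the circle, so the conditional mean of $M_i$ is at most $1-c$. The test for $v$ therefore errs with probability at most

$$L\exp\Big\{-\frac{cNr^2|U^*|}{|U||U'|}\Big\}.$$

For the blocks in items 1 and 2 of Section 4.1, this is at most $n^{-12}$. Induction and a union bound show that $\tilde s=s$ on $R$ with probability $1-O(n^{-10})$.

For the last block, the bound is at most $\tau/2$. A row of that block is a doubleton with probability at most $(2\lambda)^2$. By (7) and Chebyshev's inequality, more than $\tau K$ errors occur with probability $O(1/K)$. ∎

## F Proofs of Lemmas 3 and 4

Fix an active $v$ that is being tested, and an alternative $\ell$.

**One row.** Consider a ground set containing $v$, of size $n'\in[n-r,n]$. Suppose that among its other active columns, at least $(1-2\tau)K$ have correct coarse values and at most $\tau K$ have wrong ones. For large $n$, both $[n]$ and every $V_b$ qualify.

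Place a pattern $b$ of length $t$ on a uniform ordered tuple of distinct columns containing $v$. Multiply its entries by independent uniform $L$th roots of unity, and suppose that the row has no active column outside the tuple. We claim that its factor $M$ satisfies

$$\mathbb EM\le1-\frac qt\sum_{j\ne k}\kappa_\ell(b_j\bar b_k)+C\lambda(\tau+\lambda). \tag{11}$$

For $j\ne k$ and $u\ne v$, the probability that $v$ is in position $j$ and $u$ in position $k$ is $1/(t(n'-1))$. Given this event for an active $u$, the row is a doubleton with probability at least $1-2\lambda$. If it is, and if $\tilde s_u$ is correct, then averaging (6) over the roots of unity shows that $1-M$ has conditional mean at least $\kappa_\ell(b_j\bar b_k)$. Correct partners therefore reduce $\mathbb EM$ by at least

$$(1-2\tau)(1-2\lambda)\frac qt\sum_{j\ne k}\kappa_\ell(b_j\bar b_k).$$

A wrong partner occurs with probability at most $2\tau\lambda$, and then $M\le C$. Since $\frac qt\sum_{j\ne k}\kappa_\ell(b_j\bar b_k)\le\lambda$, we obtain (11).

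**Lemma 3.** Each row contains $v$ with probability $r/n$, independently of its pattern. Averaging (11) over the pattern gives

$$\mathbb EM_i\le1-\frac qn\big(\Gamma_r^0-Cr^2(\tau+\lambda)\big).$$

Multiply over the $m_1$ independent rows, use (1), and sum over $\ell$. ∎

**Lemma 4.** Call a round *dark* if none of its reference draws is active, and *lit* if exactly one is. Condition on all reference draws. The rounds remain independent. In each round, $v$ occurs in two rows, whose factors we call $M$ and $M'$.

In a lit round, both rows are doubletons with probability at least $1-4\lambda$. The partner lies in $R$, so its value is correct. For $L\ge3$, the entry of $v$ is the same in both rows and the reference entry is multiplied by $\mathbf i$. By (6),

$$MM'\le e^{-W_\ell(z)-W_\ell(-\mathbf iz)}=e^{-2\omega_\ell}.$$

For $L=2$, both rows have $z=\pm1$, and again $MM'\le e^{-2\omega_\ell}$. If the rows are not both doubletons, then $MM'\le1$. Thus a lit round satisfies

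$$\mathbb E[MM']\le\exp\{-(2\omega_\ell-C\lambda)\}. \tag{12}$$

In a dark round, each of the two rows satisfies (11). Given the classes, the two tuples containing $v$ are independent. Each contains another active column with probability at most $K/\lfloor n/t\rfloor\le2\lambda$. Hence $\mathbb E|(M-1)(M'-1)|\le C\lambda^2$. Writing $MM'=1+(M-1)+(M'-1)+(M-1)(M'-1)$ gives

$$\mathbb E[MM']\le\exp\Big\{-\Big(\frac{2q}t\sum_{j\ne k}\kappa_\ell(b_j\bar b_k)-C\lambda(\tau+\lambda)\Big)\Big\}. \tag{13}$$

Let $\Lambda_\ell$ be the sum, over all rounds, of the quantities in parentheses in (12) and (13). Discarded rounds contribute zero. The alternative $\ell$ wins with conditional probability at most $e^{-\Lambda_\ell}$. The essential point is that **$\Lambda_\ell$ does not depend on $v$**.

Now average over the reference draws. A round with pattern $b$ is lit with probability $(1+o(1))(r-t)q$ and dark with probability $1-o(1)$. Its contribution to $\Lambda_\ell$ has variance $O(\lambda)$ and mean at least

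$$\frac{2q}tG_\ell(b)-\lambda(C\tau+o(1)).$$

There are at most $m_1r/(2n)$ rounds. Rounding their numbers down loses $O(\lambda)$ in the total mean, since $\pi$ has at most $L$ atoms. By (1),

$$\mathbb E\Lambda_\ell\ge(1-C\tau-o(1))\frac{qm_1\Gamma_r}n,\qquad \operatorname{Var}\Lambda_\ell=O(\ln K).$$

By Chebyshev's inequality, with probability $1-o(1)$ we have $\Lambda_\ell\ge\mathbb E\Lambda_\ell-(\ln K)^{3/4}$ for every $\ell$. Summing $e^{-\Lambda_\ell}$ over $\ell$ proves the lemma. ∎

## G Proof of Theorem 3

Computing all medians takes $O(n\ln n)$ time. With index rows, finding the candidates and their medians takes $O((n/r)\ln^3n)$ time. If $\lambda\ln^3n\to0$, the number of index rows is $o(m_0)$, so the sample complexities are unaffected.

Once $S$ is known, the decoder scans the lists of the active columns, groups their entries by row using hashing, and runs the tests. The expected time is linear in the total length of these lists. The designs are invariant in distribution under column permutations, so the expected length is at most

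$$Kmr/n=O((n/r)\ln n).$$

An incorrect support has probability $O(n^{-10})$ and leads to $O(n+mr)$ work, which is negligible in expectation.

For the converse, take $S$ uniform. Whenever the decoder reads a measurement, reveal all coordinates in its row. At the end, reveal further coordinates until there are $\lfloor n/4\rfloor$ in total. By exchangeability, these form a sample without replacement, even if the rows are chosen adaptively. With probability $1-o(1)$, they contain $(1/4+o(1))K$ active indices.

The other active indices are uniform among the unrevealed coordinates. The decoder's $K$ guesses hit $O(K^2/n)=o(K)$ of them in expectation. It therefore finds half of the support with probability $o(1)$. ∎

## H Proof of Corollary 1

(a) For $L=2$, the function $\kappa_1(z)$ is maximized at $z=1$, where it equals $\kappa$. All-one patterns are therefore optimal, which gives both formulas. The function $g(t)=t[(r-t)\omega+(t-1)\kappa]$ is concave, and

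$$g(r-1)-g(r)=(r-1)(\omega-2\kappa).$$

So its maximum over $[r]$ is attained at $t=r$ exactly when $\omega\le2\kappa$.

(b) We have $W_1(e^{\mathbf i\phi})=\omega-\omega\cos(2\phi+2\pi/L)$. Use the expansion $e^{\omega\cos x}=\sum_{h\in\mathbb Z}I_h(\omega)e^{\mathbf ihx}$, whose coefficients are positive. For odd $L$, averaging over the $L$th roots of unity keeps exactly the terms with $L\mid h$. Hence

$$\sum_{j,k=1}^t\big(1-\kappa_1(b_j\bar b_k)\big)=e^{-\omega}\sum_{h\in L\mathbb Z}I_h(\omega)\Big|\sum_jb_j^{2h}\Big|^2\ge t^2(1-\kappa).$$

It follows that $G_1(b)\le t(r-t)\omega+t^2\kappa$ for every pattern.

Conversely, take independent uniform phases. Since $\omega_\ell\ge\omega$, they give $\mathbb EG_\ell\ge t(r-t)\omega+t(t-1)\kappa$ for every $\ell$. Thus $\Gamma_r^0/r^2\to\kappa$ and

$$\Gamma_r/r^2\to\max_{0\le x\le1}\,[x(1-x)\omega+x^2\kappa].$$

The maximizer is $x=\min\{1,\ \omega/(2(\omega-\kappa))\}$, which gives the stated value.

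(c) Since $\kappa_\ell\le1$, we have $\Gamma_r^0\le r(r-1)$. Taking $t=\lceil r/2\rceil$ gives $\Gamma_r\ge\lfloor r^2/4\rfloor\omega\ge r(r-1)\omega/4$. ∎
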